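# NEARLY LINEAR ANNEALING ADAPTIVE SEARCH FOR NEAR-PRODUCT BOLTZMANN DISTRIBUTIONS WITH MARGINALS BOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a model-based annealing algorithm for black-box functions of $n$ discrete variables. We assume that, down to the final temperature, each Boltzmann distribution has bounded chi-square divergence from the product of its marginals, and that these marginals are bounded away from zero. The algorithm samples every Boltzmann distribution on its cooling schedule, each to a fixed total variation error. It uses $n$ evaluations in all, up to a factor polylogarithmic in $n$ and in the ratio of the function's range to the final temperature. This is optimal apart from that factor, which is very large. On the same class of functions, computing product surrogates within a constant of the best Kullback-Leibler fit at all temperatures takes $\Omega(n^{3/2}/\ln n)$ evaluations. The algorithm avoids this cost by never learning the surrogates. It leaves a large Gaussian error in its parameters and cancels the effect of that error on the samples.

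## 1 INTRODUCTION

When an objective function is available only through evaluations, a basic question about any search method is how the number of evaluations grows with the number $n$ of variables. Annealing Adaptive Search (AAS) has an attractive answer. For broad classes of problems, its number of iterations is linear in the dimension (Romeijn and Smith 1994, Zabinsky 2003). Each iteration, though, calls for a draw from a Boltzmann distribution, and the cost of that draw is not counted.

Model-based Annealing Random Search (MARS) makes AAS implementable by fitting a surrogate to each Boltzmann distribution and correcting with importance weights (Hu and Hu 2011). For discrete problems and product surrogates, Hu and Wang (2011) showed that stochastic averaging gives convergence with a constant number of samples per iteration; see also Hu, Zhou, and Fan (2014). The theorem of Hu and Wang is asymptotic, and it rests on a uniform exploration term that reaches a given point with exponentially small probability. It leaves open whether the linear complexity of AAS survives once every evaluation is counted, even when good surrogates exist.

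There is reason to expect that it does not. A cooling schedule has about $\sqrt n$ distinguishable temperatures (cf. Štefankovič, Vempala, and Vigoda 2009), and each surrogate has order $n$ parameters. We prove that the resulting cost $n^{3/2}$ is unavoidable, up to logarithms, for methods that compute accurate surrogates at all temperatures (Theorem 8).

Our main result is that sampling itself is much cheaper. Suppose that the importance weights of the ideal MARS surrogates have bounded second moment and that the marginal probabilities are bounded below. Then a schedule of $L$ steps, each moving the log-marginals a bounded Euclidean distance, can be followed with $L^2\,\mathrm{polylog}(nL)$ evaluations at fixed accuracy (Theorem 6). This makes the whole annealing run nearly linear in $n$ (Corollary 7). No convexity or mixing condition is assumed.

Several lines of earlier work are close. Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the cost of importance sampling when the proposal is given. For learned proposals, Beh, Shadmi, and Simatos (2025) show that polynomial sample sizes can suffice in Gaussian cross-entropy schemes, and Awasthi et al. (2025) obtain polynomial bounds for model-based annealing under a learnability assumption. Nearly linear bounds for product-model algorithms are known on particular functions such as OneMax (Sudholt and Witt 2016). In continuous spaces, query bounds with little or no dimension dependence have been found for tilts of a Gaussian measure (arXiv:2612.35381) and for smooth targets with gradient access (OpenAI 2026, Guo et al. 2026). The latter work with samples that carry additional Gaussian noise, an idea related to ours. We know of no earlier nearly linear bound under the assumptions above.

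The algorithm combines four known devices. Cancelling Gaussian error by imaginary noise is due to Stefanski (1989). Accumulating estimated differences follows Nguyen et al. (2017). Evaluating a linear function through a corrupted version of it is the self-correction idea of Blum, Luby, and Rubinfeld (1993). Using one observation to choose the sign of a random step appears in arXiv:2612.49284, Section 4.2.

Section 2 describes the setting and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 MARS WITH COMPENSATED NOISE

Let $\mathbb X=\{1,\dots,m\}^n$ with $m,n\ge2$, and let $H:\mathbb X\to\mathbb R$ be deterministic, with $\max H-\min H\le R$. We count evaluations of $H$ and take real arithmetic to be exact. The Boltzmann distribution at inverse temperature $\beta$ is $g_\beta(x)\propto e^{\beta H(x)}$.

A *table* is an $n\times m$ matrix $u$. We write $\|u\|$ for its Euclidean norm and $u(x)=\sum_iu(i,x_i)$. *Centering* a table means subtracting from each row its average. A stochastic table $q$ defines the product distribution $\phi(x,q)=\prod_iq(i,x_i)$. MARS aims to compute the Kullback-Leibler projection

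$$q_\beta=\arg\min_q\mathscr D(g_\beta\,|\,\phi(\cdot,q)),\tag{1}$$

which is the table of marginals of $g_\beta$. Put $\phi_\beta=\phi(\cdot,q_\beta)$ and $w_\beta=g_\beta/\phi_\beta$, and let $\theta_\beta$ be the centered table of $\ln q_\beta$. Then

$$\beta H(x)=\theta_\beta(x)+\ln w_\beta(x)+\text{const}.\tag{2}$$

Given a schedule $0=\beta_0<\dots<\beta_L$, write $\theta_k=\theta_{\beta_k}$. We use the following conditions.

- **(A1)** $E_{\phi_\beta}[w_\beta^2]\le C$.
- **(A2)** $q_\beta(i,j)\ge\rho$ for all $i,j$.
- **(A3)** $\|\theta_{k+1}-\theta_k\|\le1$ for $0\le k<L$.

The algorithm is given $C$, $\rho$, the schedule, and a tolerance $\delta\in(0,1)$. Let $c_0$ be a large absolute constant, and let $\gamma_m$ be the expected maximum of $m$ independent standard normals. Set

$$\Lambda=\lceil c_0(C+\rho^{-1}+\delta^{-1}+\ln(2nL))\rceil,\qquad B=\Lambda^{10},\qquad M=B^{16},\qquad\tau=M^{-3},$$

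$$N=\frac{L\Lambda^8}{\tau^2},\qquad\kappa=\frac{2\gamma_m}{(m-1)\Lambda},\qquad\alpha=\frac{\Lambda}{N\kappa},\qquad\sigma^2=LN\alpha^2.$$

Since $m\le1/\rho\le\Lambda$ and $\gamma_m>1/2$, we have $\kappa\ge\Lambda^{-2}$ and $\sigma\le\tau/\Lambda$.

The algorithm maintains a complex table $\Theta$. Let $\nu[\Theta]$ be the product distribution with marginals

$$\nu[\Theta](x_i=j)=\operatorname{Re}\frac{e^{\Theta(i,j)}}{\sum_le^{\Theta(i,l)}}.\tag{3}$$

In particular, $\nu[\theta_\beta]=\phi_\beta$. A *random partition* assigns each coordinate independently and uniformly to one of a given number of blocks. The point $(x_S,y)$ agrees with $x$ on $S$ and with $y$ elsewhere.

We need two subroutines. In both, $\nu$ is a product distribution whose marginal probabilities $\nu_i(j)$ are at least $1/\Lambda$.

**Lin$(f,\nu;x,x')$.** Draw a random partition into $B^3$ blocks and a point $Y\sim\nu$, and compute $\sum_S[f(x_S,Y)-f(x'_S,Y)]$ over the blocks $S$. Return the average of $M$ independent repetitions.

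**Pair$(\nu;A,\zeta)$.** For $i\in A$, put $x_i=\arg\max_j\zeta(i,j)$ and $x_i'=\arg\min_j\zeta(i,j)$. For $i\notin A$, independently draw a common value $x_i=x_i'=j$ with probability $(\nu_i(j)-\frac1{m\Lambda})/(1-\frac1\Lambda)$. Return $(x,x')$.

**MARS with Compensated Noise (MARS-CN)**

**Step 0:** Set $\Theta_0=0$, $f_0=0$ and $k=0$, and let $\nu_{-1}=\nu_0$ be uniform. Below, $\lambda_k(x,x')$ denotes a fresh call to Lin$(f_k,\nu_{k-1};x,x')$.

**Step 1:** Draw $Y^0,\dots,Y^M$ independently from $\nu_k$. Output $X_k=Y^\ell$, where $\ell\ge1$ is chosen with probability proportional to $\exp(\beta_kH(Y^\ell)-\lambda_k(Y^\ell,Y^0))$. Stop if $k=L$.

**Step 2:** Perform $\Lambda$ independent trials. In each, draw a random partition into $B$ blocks and fresh independent points $Y^0,\dots,Y^M\sim\nu_k$. Compute and store $a_{S,\ell}=\lambda_k((Y^0_S,Y^\ell),Y^0)$. The trial defines the function

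$$F(x)=\sum_S\ln\Big[\frac1M\sum_{\ell=1}^M\exp\big(\beta_{k+1}H(x_S,Y^\ell)-a_{S,\ell}\big)\Big].\tag{4}$$

Draw $x^\circ\sim\nu_k$, and define $f_{k+1}(x)$ as the median of $F(x)-F(x^\circ)$ over the trials.

**Step 3:** Obtain $\Theta_{k+1}$ from $\Theta_k$ by $N$ independent updates of the following form. Draw standard Gaussian tables $\zeta,\zeta'$ and a set $A$ containing each coordinate independently with probability $1/\Lambda$. Let $(x,x')=\mathrm{Pair}(\nu_k;A,\zeta)$ and $(y,y')=\mathrm{Pair}(\nu_{k-1};A,\zeta)$. Let $\Delta$ be

$$f_{k+1}(x)-f_{k+1}(x')-f_k(y)+f_k(y')$$

truncated to $[-\Lambda,\Lambda]$. Draw a sign $s=\pm1$ with mean $\Delta/\Lambda$, and add $\alpha(s\zeta+\sqrt{-1}\,\zeta')$ to the table.

**Step 4:** Set $\nu_{k+1}=\nu[\Theta_{k+1}]$ if all imaginary parts lie in $[-\tau,\tau]$ and all marginals in (3) are at least $1/\Lambda$. Otherwise let $\nu_{k+1}$ be uniform. Increase $k$ by one and return to Step 1.

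The bracket in (4) is the MARS estimate of a marginal, computed for a whole block and only at the point where it is needed. In this way $f_k(x)$ approximates $\theta_k(x)$ up to a constant, although the table $\theta_k$ remains unknown. Since the $a_{S,\ell}$ are stored, evaluating $f_{k+1}$ never calls $f_k$.

We will show that the linear part of $f_k$ is a table $\Gamma_k$ near $\theta_k$, that Lin evaluates $\Gamma_k$, and that $\Theta_k$ is essentially $\Gamma_k$ plus Gaussian noise. The samples and their weights thus refer to the same table. The error $\Gamma_k-\theta_k$ therefore cancels in (4) and does not pass to the next iteration.

## 3 COMPLEXITY OF MARS-CN

Implied constants in this section are absolute unless stated otherwise. Call a quantity *negligible* if it is at most $e^{-c\Lambda}$ for an absolute $c>0$, once $c_0$ is large enough. Negligibility is preserved by taking fixed positive powers and by multiplying by fixed powers of $nL\Lambda$. By Markov's inequality, a nonnegative random variable with negligible mean is negligible except with negligible probability.

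Besides Hoeffding's inequalities and Gaussian concentration, we use three standard facts.

First, under a product distribution $\nu$, every function has an orthogonal decomposition $h=\sum_{U\subset\{1,\dots,n\}}h_U$ with $E_\nu[h\,|\,x_S]=\sum_{U\subset S}h_U$. Put $h^{=d}=\sum_{|U|=d}h_U$. If all marginal probabilities are at least $1/\Lambda$, hypercontractivity (O'Donnell 2014, Theorem 10.21) gives

$$\|h^{=d}\|_{L^\Lambda(\nu)}\le\Lambda^d\|h^{=d}\|_{L^2(\nu)}.\tag{5}$$

We combine this with Markov's bound $\nu(|h|>e\|h\|_{L^\Lambda(\nu)})\le e^{-\Lambda}$.

Second, for a real table $u$ let $\nu^u(x)\propto\nu(x)e^{u(x)}$. Hoeffding's lemma gives $E_\nu e^{t(u(X)-E_\nu u)}\le e^{t^2\|u\|^2/2}$. Hence $\mathscr D(\nu|\nu^u)\le\|u\|^2/2$, and the total variation distance between $\nu$ and $\nu^u$ is at most $\|u\|/2$. For $\|u\|\le5$, the same lemma and Hölder's inequality give

$$E_\nu[(\nu^u/\nu)^{\pm4}]=O(1),\qquad\nu^u(\mathcal N)=O(\nu(\mathcal N)^{3/4})\quad\text{for all }\mathcal N\subset\mathbb X.\tag{6}$$

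Third, a random vector whose law has divergence $\mathscr D$ from the standard Gaussian law can be coupled with a standard Gaussian vector at mean squared distance at most $2\mathscr D$ (Talagrand 1996).

A *noise table* is a complex table $Z$ whose real and imaginary entries are i.i.d. centered normals of variance at most $\sigma^2$. Let $\bar Z$ be obtained by projecting each entry onto the disc of radius $\tau$. Since $\sigma\le\tau/\Lambda$, we have $\bar Z=Z$ except with negligible probability. The first lemma shows that such noise barely affects any fixed test, although its norm can be of order $\sigma\sqrt n$.

**Lemma 1** *Suppose that the imaginary parts of $\Theta$ lie in $[-2\tau,2\tau]$.*

*(a) $\nu[\Theta]$ is a probability distribution, with marginals within a factor of two of those of $\nu[\operatorname{Re}\Theta]$.*

*(b) For real $u$, we have $\nu[\Theta+u]=\nu[\Theta]^{u+u'}$ for some $u'$ with $\|u'\|\le\Lambda\tau\|u\|$.*

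*(c) If the imaginary parts lie in $[-\tau,\tau]$ and $Z$ is a noise table, then $E\,\nu[\Theta+\bar Z]=\nu[\Theta]$. For each fixed $h:\mathbb X\to[0,M^2]$, the means of $h$ under $\nu[\Theta+\bar Z]$ and $\nu[\Theta]$ differ by at most $B^{-2}$, except with negligible probability.*

*Proof.* Fix a row. Let $\psi_j$ be the complex ratio in (3), and let $p_j$ be the same ratio for $\operatorname{Re}\Theta$. Then $\sum_j\psi_j=1$ and $\psi_j=p_j(1+O(\tau))$, which proves (a).

The derivative of $\psi_j$ in a complex direction $z$ is $\psi_j(z_j-\sum_l\psi_lz_l)$. The derivative of $\ln\operatorname{Re}\psi_j$ is therefore

$$\operatorname{Re}\Big(z_j-\sum_lp_lz_l\Big)+O\big(\tau\max_l|z_l|\big).\tag{7}$$

The sum does not depend on $j$. Integrating from $\Theta$ to $\Theta+u$ gives (b), with $\|u'\|=O(\tau\sqrt m\,\|u\|)$.

The function $\psi_j$ is holomorphic while the imaginary parts lie in $(-\pi/2,\pi/2)$. The entries of $\bar Z$ are independent and rotation invariant. The mean value property, applied to one entry at a time, shows that adding $\bar Z$ preserves $\psi_j$ in expectation. Independence of the rows gives the identity in (c).

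The derivative of $E_{\nu[\Theta]}h$ in a direction $z$ is the covariance of $h$ with a sum of independent centered terms of the form (7), one for each row. It is thus $O(M^2\|z\|)$. Since projection is 1-Lipschitz, $E_{\nu[\Theta+\bar Z]}h$ is an $O(M^2)$-Lipschitz function of $Z$. Gaussian concentration bounds the probability in (c) by $2\exp(-cB^{-4}M^{-4}\sigma^{-2})$, which is negligible. $\square$

For $h\ge0$ put $\bar h=\min(h,M)$. Say that $\mu$ *matches* $\phi$ on $h$ if $|E_\mu\bar h^t-E_\phi\bar h^t|\le B^{-2}$ for $t=1,2$. Matching is enough for importance sampling.

**Lemma 2** *Let $\mu$ be a product distribution that matches $\phi$ on $h$, where $E_\phi h^2\le B^2$. Let $\|u\|\le2$, and let $Y^1,\dots,Y^M\sim\mu^u$ be independent. With probability $1-O(B^{-2})$,*

$$\Big|\frac1M\sum_\ell h(Y^\ell)\frac{\mu(Y^\ell)}{\mu^u(Y^\ell)}-E_\phi h\Big|\le3B^{-2}.$$

*Proof.* We have $E_\mu\bar h^2\le2B^2$, so $\mu(h>M)\le2B^2/M^2$. By (6), replacing $h$ by $\bar h$ changes the average with probability $O(B^{3/2}M^{-1/2})=O(B^{-6})$.

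After this replacement, the average has mean $E_\mu\bar h$, which is within $B^{-2}+B^2/M\le2B^{-2}$ of $E_\phi h$. By Hölder's inequality and (6), its variance is at most

$$M^{-1}E_\mu[\bar h^2\mu/\mu^u]=O(M^{-1})\big(E_\mu\bar h^{8/3}\big)^{3/4}=O(B^{3/2}M^{-1/2})=O(B^{-6}).$$

Chebyshev's inequality finishes the proof. $\square$

The weight $w_\beta$ may be tiny at most points, so (2) does not reveal $\theta_\beta(x)$ directly. The next lemma shows that block marginals do.

**Lemma 3** *Assume (A1) and (A2) at $\beta$, and write $\phi=\phi_\beta$ and $w=w_\beta$. For $Y\sim\phi$, put $W_S(x)=E\,w(x_S,Y)$ and $V_S(x)=E\,w(x_S,Y)^2$. For all $x$ outside a set of negligible $\phi$-measure, a random partition into $B$ blocks satisfies the following with probability at least $0.99$:*

$$W_S(x)\ge\tfrac12\ \text{ and }\ V_S(x)\le B^2\ \text{ for every block},\qquad\Big|\sum_S\ln W_S(x)\Big|\le\frac2\Lambda.\tag{8}$$

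*Proof.* Write $\pi=(S_1,\dots,S_B)$ for the partition. Suppose that $h_\pi$ depends only on the coordinates in $S_1\cup S_2$. Put $h=E_\pi h_\pi$ and $v^2=E_\pi E_\phi h_\pi^2$. The component $(h_\pi)_U$ vanishes unless $U\subset S_1\cup S_2$, which has probability $(2/B)^{|U|}$. By Cauchy-Schwarz, $h_U^2\le(2/B)^{|U|}E_\pi(h_\pi)_U^2$, and so $\|h^{=d}\|_{L^2}\le(2/B)^{d/2}v$. Summing (5) over $d\ge1$ shows that, outside a set of measure $e^{-\Lambda}$,

$$|E_\pi h_\pi(x)-E_\pi E_\phi h_\pi|\le9\Lambda v/\sqrt B.\tag{9}$$

Since $g_\beta$ and $\phi$ have the same marginals, $w^{=1}=0$. Therefore

$$v_b:=E_\phi(W_{S_b}-1)^2=\sum_{U\subset S_b,\ |U|\ge2}E_\phi w_U^2$$

satisfies $E_\pi v_1\le\Lambda/B^2$ and $E_\pi v_1v_2\le\Lambda^2/B^4$.

Let $D_b=\min(W_{S_b}-1,1)\in[-1,1]$. Given $\pi$, these variables are independent under $\phi$, with $E_\phi D_b^2\le v_b$ and $|E_\phi D_b|=E_\phi(W_{S_b}-2)_+\le v_b$. We apply (9) three times.

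- For $h_\pi=D_1D_2$, both $|E_\pi E_\phi h_\pi|$ and $v^2$ are at most $\Lambda^2/B^4$. Hence $E_\pi h_\pi(x)\le10\Lambda^2B^{-5/2}$.
- For $h_\pi=D_1^2$, both are at most $\Lambda/B^2$. Hence $E_\pi h_\pi(x)\le\Lambda^2B^{-3/2}$.
- For $h_\pi=I\{V_{S_1}>B^2\}$, the bounds of the second case hold by (A1) and Markov's inequality.

By symmetry of the blocks, outside a set of measure $3e^{-\Lambda}$,

$$E_\pi\Big(\sum_bD_b\Big)^2\le\frac{11}{\Lambda^3},\qquad E_\pi\sum_bD_b^2\le\frac1{\Lambda^3},\qquad P_\pi\big(\max_bV_{S_b}>B^2\big)\le\frac1{\Lambda^3}.$$

So with probability $1-O(1/\Lambda)$, all $V_{S_b}\le B^2$, and both $|\sum_bD_b|$ and $\sum_bD_b^2$ are at most $1/\Lambda$. In that case $|D_b|\le1/2$ and $W_{S_b}=1+D_b$. Now (8) follows from $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$. $\square$

Let $\theta$ be a centered table, and let $\nu$ be a product distribution with marginal probabilities at least $1/\Lambda$. Say that $f$ *represents $\theta$ under $\nu$* if, for some constant $b$, we have $|f(x)-\theta(x)-b|\le6/\Lambda$ outside a set of negligible $\nu$-measure. Let $r(x)=f(x)-\theta(x)-b$ where this bound holds, and $r(x)=0$ elsewhere. Put $f^*(x)=\theta(x)+b+r(x)$. The *linear part* $\Gamma$ of $f$ is the centered table of $E_\nu[f^*\,|\,X_i=j]$.

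**Lemma 4** *If $f$ represents $\theta$ under $\nu$, then $\|\Gamma-\theta\|\le1$. There is also a set $\mathcal N$ of negligible $\nu$-measure such that, for any $x,x'\notin\mathcal N$, the output of Lin$(f,\nu;x,x')$ is within $B^{-2}$ of $\Gamma(x)-\Gamma(x')$, except with negligible probability.*

*Proof.* Write $r^{=1}(x)=\sum_ir_i(x_i)$. Then $\Gamma-\theta$ is the centered table of $r_i(j)$, and $\sum_{i,j}r_i(j)^2\le\Lambda E_\nu r^2\le36/\Lambda\le1$.

If $x\sim\nu$, each point $(x_S,Y)$ has law $\nu$. So for $x,x'$ outside a negligible set, replacing $f$ by $f^*$ changes the output with negligible probability. With $f^*$, one repetition returns $\theta(x)-\theta(x')$ plus a term of absolute value at most $B^3$, whose mean is

$$\sum_{d\ge1}B^{3(1-d)}\big(r^{=d}(x)-r^{=d}(x')\big).$$

The term $d=1$ turns $\theta$ into $\Gamma$. By (5), the function $\sum_{d\ge2}B^{3(1-d)}r^{=d}$ has $L^\Lambda$ norm at most $2\Lambda^2/B^3$. Its absolute value is therefore at most $B^{-2}/4$ outside a negligible set. By Hoeffding's inequality, the average of $M=B^{16}$ repetitions is within $B^{-2}/2$ of its mean except with negligible probability. $\square$

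**Lemma 5** *Assume (A3). Suppose that $f_k$ represents $\theta_k$ under $\nu_{k-1}$ and that $f_{k+1}$ represents $\theta_{k+1}$ under $\nu_k$, with linear parts $\Gamma_k$ and $\Gamma_{k+1}$. Then, for one update of Step 3, $\|\Lambda E[s\zeta]-\kappa(\Gamma_{k+1}-\Gamma_k)\|$ is negligible.*

*Proof.* Let $\Delta^*$ be the untruncated difference computed with $f_k^*$ and $f_{k+1}^*$. The two pairs coincide on $A$. Within each pair, the two points agree off $A$. So, with $u=\theta_{k+1}-\theta_k$,

$$\Delta^*=\sum_{i\in A}\big[u(i,x_i)-u(i,x'_i)\big]+O(1).$$

The contributions of the coordinates are independent and symmetric. By (A3) and Hoeffding's inequality, $\Delta^*$ has sub-Gaussian tails with absolute constants.

The points $x,x'$ each have law $\nu_k$, and $y,y'$ each have law $\nu_{k-1}$. Hence $\Delta=\Delta^*$ except with negligible probability, and $E(\Delta-\Delta^*)^2$ is negligible. By Bessel's inequality, $\Lambda E[s\zeta]=E[\Delta\zeta]$ is within negligible distance of $E[\Delta^*\zeta]$.

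For a standard Gaussian row $z$, symmetry gives

$$E\big[z_jI\{\arg\max z=l\}\big]=\frac{\gamma_m}{m-1}\Big(I\{j=l\}-\frac1m\Big),$$

and the sign is reversed for $\arg\min$. The coordinates of $x$ other than $x_i$ are independent of $x_i$ and row $i$ of $\zeta$, and the case $i\notin A$ contributes zero. Thus $E[f^*_{k+1}(x)\zeta]=\frac\kappa2\Gamma_{k+1}$ and $E[f^*_{k+1}(x')\zeta]=-\frac\kappa2\Gamma_{k+1}$. The same computation for $y,y'$ gives $E[\Delta^*\zeta]=\kappa(\Gamma_{k+1}-\Gamma_k)$. $\square$

We can now state the main result.

**Theorem 6** *Assume (A1) and (A2) at $\beta_0,\dots,\beta_L$, and assume (A3). Then MARS-CN evaluates $H$ at most*

$$L^2\big(C+\rho^{-1}+\delta^{-1}+\ln(2nL)\big)^{O(1)}$$

*times, and for each $k$ the law of $X_k$ is within total variation distance $\delta$ of $g_{\beta_k}$.*

Condition (A1) says that importance sampling would be efficient if the solution of (1) were supplied for free. Condition (A2) says that no variable has frozen. Condition (A3) concerns the schedule, and Corollary 7 gives a schedule that satisfies it. For a given $L$, the dimension enters only through its logarithm. The theorem describes each $X_k$ separately and does not assert that they are independent.

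*Proof of Theorem 6:*

**(i) The error in the table is nearly Gaussian.** Consider one update, conditionally on the history before it. As $s$ is a sign, the density of $s\zeta$ is at most twice the standard Gaussian density. By Talagrand's inequality, we can enlarge the probability space with a table $G$ that is conditionally standard Gaussian and satisfies $E\|s\zeta-G\|^2\le2\ln2<2$. The coupling can be chosen measurably in the history (Villani 2009, Corollary 5.22) and independently of $\zeta'$. We include $G$ in the history from then on.

Let $e$ be the conditional mean of $s\zeta$. Summing over the first $kN$ updates gives $\Theta_k=Z_k+\Xi_k+\Pi_k$, where

$$Z_k=\alpha\sum(G+\sqrt{-1}\,\zeta'),\qquad\Xi_k=\alpha\sum(s\zeta-G-e),\qquad\Pi_k=\alpha\sum e.$$

Each $Z_k$ is a noise table. Each $Z_{k+1}-Z_k$ is a noise table independent of the history up to the end of Step 2 of iteration $k$. The process $\Xi_k$ is a martingale with $E\|\Xi_L\|^2\le2\sigma^2$.

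Let $\Omega$ be the event that $\max_k\|\Xi_k\|\le\tau/2$ and that every $Z_k$ and $Z_{k+1}-Z_k$ equals its projection. By Doob's inequality, $P(\Omega^c)=O(\Lambda^{-2})$.

Call iteration $k$ *sound* if the following hold at its start.

- **(S1)** $f_k$ represents $\theta_k$ under $\nu_{k-1}$. Denote its linear part by $\Gamma_k$ and the set of Lemma 4 by $\mathcal N_k$.
- **(S2)** $\nu_k=\nu[\Theta_k]$ and $\Theta_k=\Gamma_k+\bar Z_k+\eta_k$, where $\eta_k$ is real and $\|\eta_k\|\le\tau$.
- **(S3)** $\nu_k(\mathcal N_k)$ is negligible.

Iteration 0 is sound, with $\Gamma_0=0$ and $\mathcal N_0=\emptyset$. In (ii)-(iv) we show that there is only negligible probability that $\Omega$ occurs and $k+1$ is the first unsound iteration. We never condition on $\Omega$.

**(ii) Almost all points are good.** Let $\theta,\phi,w$ refer to $\beta_{k+1}$, and put $\mu=\nu[\theta+\bar Z_k]$. Call $x$ *good* if each of the following has probability at least $0.99$ over a random partition into $B$ blocks:

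- (8) holds;
- $\mu$ matches $\phi$ on $w(x_S,\cdot)$ for every block $S$.

By Lemmas 1(c) and 3, the points violating the first requirement have negligible expected $\mu$-measure.

For the second requirement, fix $S$ and $x_S$. The probability $\mu(x_S)$ depends only on the rows of $Z_k$ in $S$, whereas matching depends only on the other rows. By independence and Lemma 1(c),

$$E\sum_{x_S}\mu(x_S)I\{\text{no match on }w(x_S,\cdot)\}=\sum_{x_S}\phi(x_S)P(\text{no match on }w(x_S,\cdot))$$

is negligible. Sum over the blocks, average over the partition, and apply Markov's inequality. Except with negligible probability over $Z_k$, the points that are not good have negligible $\mu$-measure.

Condition on a history with this property in which iteration $k$ is sound. Put $u=\Gamma_k-\theta$, so that $\|u\|\le2$. By (S2) and Lemma 1(b),

$$\nu_k=\mu^{u+u''}\quad\text{with}\quad\|u''\|\le4\Lambda\tau.\tag{10}$$

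By (6), the points that are not good also have negligible $\nu_k$-measure. This holds however $u$ depends on $Z_k$.

**(iii) Step 2 restores (S1).** For a trial and a block $S$, define

$$\hat W_S(x)=\frac1M\sum_{\ell=1}^Mw(x_S,Y^\ell)\frac{\mu(Y^\ell_{S^c})}{\mu^u(Y^\ell_{S^c})}.$$

Call the trial *accurate at $x$* if $|\sum_S\ln\hat W_S(x)|\le2.5/\Lambda$.

Let $x$ be good. By (10), we may treat $Y^1,\dots,Y^M$ as samples from $\mu^u$, at a cost of $2\Lambda\tau M$ in probability. With probability at least $0.98$, the partition has both properties listed in (ii). Lemma 2, applied to the coordinates outside each block, then gives $|\hat W_S(x)-W_S(x)|\le3B^{-2}$ for all blocks with probability $1-O(1/B)$. By (8), the trial is accurate at $x$ with probability at least $0.9$.

By Hoeffding's inequality, more than three quarters of the trials are accurate at $x$, except with negligible probability. Average over $x\sim\nu_k$. Except with negligible probability, the points without such a majority form a set $\mathcal B$ of negligible $\nu_k$-measure, and $x^\circ\notin\mathcal B$.

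Both arguments of each call to $\lambda_k$ have law $\nu_k$. By (S3) and Lemma 4, except with negligible probability all stored numbers satisfy

$$\Big|a_{S,\ell}-\sum_{i\notin S}\big[\Gamma_k(i,Y_i^\ell)-\Gamma_k(i,Y_i^0)\big]\Big|\le B^{-2}.$$

By (2), the exponent in (4) is then within $B^{-2}$ of

$$\sum_{i\in S}\theta(i,x_i)+\ln w(x_S,Y^\ell)-\sum_{i\notin S}u(i,Y_i^\ell)$$

plus a term independent of $x$ and $\ell$. Hence each trial has a constant $c_F$ such that, for all $x$,

$$\Big|F(x)-\theta(x)-c_F-\sum_S\ln\hat W_S(x)\Big|\le\frac1B.$$

For $x\notin\mathcal B$, more than half of the trials are accurate at both $x$ and $x^\circ$. Taking the median gives $|f_{k+1}(x)-\theta(x)+\theta(x^\circ)|\le6/\Lambda$, which is (S1) at $k+1$.

The bound on $\nu_k(\mathcal B)$ does not involve the constants implicit in (S1) and (S3) at iteration $k$. Those constants enter only the probability that a stored number is wrong. One set of absolute constants therefore serves for all iterations.

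**(iv) Step 3 restores (S2) and (S3).** Suppose that (S1) holds up to $k+1$. Since $N\alpha=\Lambda/\kappa$, Lemma 5 and telescoping show that $\|\Pi_{k+1}-\Gamma_{k+1}\|$ is negligible, and in particular at most $\tau/2$. On $\Omega$, this gives the decomposition in (S2). The entries of $\operatorname{Re}\Theta_{k+1}-\theta_{k+1}$ then have absolute value at most $1+2\tau$. By Lemma 1(a), the marginals of $\nu[\Theta_{k+1}]$ are at least $\rho e^{-2-4\tau}/2\ge1/\Lambda$. So Step 4 accepts this distribution, and (S2) holds.

Let $Z'$ be the projection of $Z_{k+1}-Z_k$. The history at the end of Step 2 determines $\Theta_k$ and $\mathcal N_{k+1}$. By Lemma 1(c), the conditional mean of $\nu[\Theta_k+Z'](\mathcal N_{k+1})$ is $\nu_k(\mathcal N_{k+1})$, which is negligible by Lemma 4. On $\Omega$, the table $\Theta_{k+1}$ differs from $\Theta_k+Z'$ by the real table $\Gamma_{k+1}-\Gamma_k+\eta_{k+1}-\eta_k$, of norm at most $3+2\tau$. Lemma 1(b) and (6) give (S3), except with negligible probability.

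Summing over $k$, all iterations are sound with probability $1-O(\Lambda^{-2})$.

**(v) The output.** Fix $k$ and $\mathcal A\subset\mathbb X$. Now let $\phi,w$ refer to $\beta_k$, and put $\mu=\nu[\theta_k+\bar Z_k]$ and $u=\Gamma_k-\theta_k$. Except with negligible probability, $\mu$ matches $\phi$ on $w$ and on $wI_{\mathcal A}$.

If iteration $k$ is sound, (10) holds again. By (2), (S3) and Lemma 4, except with negligible probability the weights of Step 1 are proportional to $w(Y^\ell)\mu(Y^\ell)/\mu^u(Y^\ell)$, up to factors $e^{\pm B^{-2}}$. Apply Lemma 2 to $w$ and to $wI_{\mathcal A}$. Outside an event of probability $O(\Lambda^{-2})$, the fraction of the weight lying in $\mathcal A$ is $g_{\beta_k}(\mathcal A)+O(B^{-2})$. Thus, uniformly in $\mathcal A$,

$$|P(X_k\in\mathcal A)-g_{\beta_k}(\mathcal A)|=O(\Lambda^{-2})\le\delta.$$

**(vi) The cost.** One value of $f_k$ takes at most $2\Lambda BM$ evaluations of $H$. One call to Lin takes $2B^3M$ values of $f_k$. Steps 1 and 2 therefore cost $\Lambda^{O(1)}$ evaluations. Step 3 takes $4N=L\Lambda^{O(1)}$ values of $f_k$ and $f_{k+1}$. Summing over the iterations gives $L^2\Lambda^{O(1)}$. $\square$

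**Corollary 7** *Assume (A1) and (A2) for all $\beta\in[0,\beta^*]$. Let $L=\lceil c_1C\rho^{-2}\sqrt n\ln(1+\beta^*R)\rceil$ for a large absolute constant $c_1$. Space the numbers $\ln(1+\beta_kR)$ equally, with $\beta_L=\beta^*$. Then each $X_k$ is within total variation distance $\delta$ of $g_{\beta_k}$, and the number of evaluations is at most*

$$n\Big(\frac{C\ln(2n+\beta^*R)}{\rho\delta}\Big)^{O(1)}.$$

*In particular, suppose that changing one variable changes $H$ by at most 1, and that (A1) holds up to $\beta^*=2\varepsilon^{-1}\ln m$. For fixed $C,m,\varepsilon,\delta$, the algorithm uses $O(n(\ln n)^{O(1)})$ evaluations, and $H(X_L)\ge\max H-\varepsilon n$ with probability at least $1-\delta-m^{-n}$.*

*Proof.* We verify (A3). Let $\mathrm{sd}$ denote standard deviation under $g_\beta$. For any table $u$, Cauchy-Schwarz and Hoeffding's lemma give

$$\mathrm{sd}(u(X))^2\le\sqrt C\,\big(E_{\phi_\beta}(u(X)-E_{\phi_\beta}u)^4\big)^{1/2}=O(\sqrt C\,\|u\|^2).$$

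Since $\langle u,dq_\beta/d\beta\rangle=\mathrm{Cov}_{g_\beta}(u(X),H(X))$, it follows that $\|d\theta_\beta/d\beta\|=O(C^{1/4}\rho^{-1})\,\mathrm{sd}(H)$.

Next, $\|\theta_\beta\|\le\sqrt{nm}\ln(1/\rho)\le\sqrt n/\rho$. Also $E_{g_\beta}\ln^2w_\beta\le1+C$, because $t\ln^2t\le1+t^2$. By (2), $\beta\,\mathrm{sd}(H)=O(\sqrt{Cn}/\rho)$. Together with $\mathrm{sd}(H)\le R$, this gives

$$\|d\theta_\beta/d\beta\|=O(C\rho^{-2}\sqrt n)\,\frac R{1+\beta R}.$$

Integration yields (A3), and Theorem 6 applies.

For the second assertion, take $R=n$ and $\rho=e^{-\beta^*}/m$. Then note that $g_{\beta^*}(H\le\max H-\varepsilon n)\le m^ne^{-\beta^*\varepsilon n}=m^{-n}$. $\square$

Condition (A1) can be checked with any convenient surrogate. Suppose that (A2) holds and $g_\beta\le C_0\,\phi(\cdot,q')$ for some $q'$. Pinsker's inequality, applied to each row, gives

$$\|q'-q_\beta\|^2\le\mathscr D(\phi_\beta|\phi(\cdot,q'))\le\mathscr D(g_\beta|\phi(\cdot,q'))\le\ln C_0.$$

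Hence $E_{\phi_\beta}w_\beta^2\le C_0^2\exp(\|q'-q_\beta\|^2/\rho)\le C_0^{2+1/\rho}$.

For example, let $H(x)=u(x)+n\Phi(u_1(x)/n,\dots,u_d(x)/n)$. Suppose that $d$, $m$, $\beta^*$ and the table entries are bounded, and that $\Phi$ is concave with bounded first and second derivatives. Choose $q'$ to maximize the entropy of $\phi(\cdot,q')$ plus $\beta[Eu+n\Phi(Eu_1/n,\dots,Eu_d/n)]$. Then $\phi(\cdot,q')$ is the Boltzmann distribution obtained by replacing $\Phi$ with its tangent plane at the mean. The gap between the two objectives is nonnegative and has bounded mean, so Jensen's inequality gives a bounded $C_0$. Bounded differences give (A2).

Both conditions survive the subtraction of any nonnegative penalty that has bounded differences and vanishes with $g_\beta$-probability bounded below. The algorithm is told none of this structure.

## 4 LOWER BOUNDS

We now show that the exponent in Corollary 7 is optimal, and that it cannot be reached by solving (1) along the whole path. Let $\mathcal H_n$ be the class of functions of $2n$ binary variables, with range at most $3n$, that satisfy (A1) and (A2) on $[0,1]$. Here $\rho=1/4$ and $C$ is a sufficiently large absolute constant. On this class, Corollary 7 gives $n(\ln n)^{O(1)}$ evaluations for fixed $\delta$.

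**Theorem 8** *The following worst-case bounds hold for all randomized algorithms on $\mathcal H_n$.*

*(a) Sampling from $g_1$ within total variation distance $1/4$ takes $\Omega(n/\ln n)$ evaluations.*

*(b) Let $1\le K\le\sqrt n$. Suppose that, with probability at least $1/2$, an algorithm returns stochastic tables $\hat q_\beta$ satisfying*

$$\mathscr D(g_\beta|\phi(\cdot,\hat q_\beta))\le\mathscr D(g_\beta|\phi_\beta)+K\quad\text{for all }\beta\in[0,1].$$

*Then it takes $\Omega\big(n^{3/2}/(K\ln n)\big)$ evaluations.*

The divergence in (b) is at most the logarithm of the second moment of the importance weights. So even explicit product surrogates whose weights have polynomially bounded second moment at all temperatures cost $\Omega(n^{3/2}/\ln^2n)$ evaluations, however past samples are reused.

*Proof of Theorem 8:* We use a counting argument in the manner of Erdős and Rényi (1963). Let $z$ be uniform on $\{\pm1\}^d$, and suppose that all answers lie in a fixed set of size $V$. Once its random choices are fixed, an algorithm making $Q$ evaluations has at most $V^Q$ possible outputs. A fixed vector agrees with $z$ in at least $2d/3$ places with probability at most $e^{-d/18}$. Producing such a vector with probability $1/2$ therefore requires

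$$V^Qe^{-d/18}\ge1/2.\tag{11}$$

**(a)** Let $H(x)$ count the agreements between $x$ and a hidden $z\in\{\pm1\}^{2n}$. This function belongs to $\mathcal H_n$. Under $g_1$, the coordinates agree with $z$ independently, each with probability $e/(1+e)>0.73$. For large $n$, an approximate sample thus agrees with $z$ in two thirds of its coordinates with probability at least $1/2$. Apply (11) with $d=2n$ and $V=2n+1$.

**(b)** Let $a=\lceil8\sqrt K\rceil$, and take $n$ large. Split $\{1,\dots,n\}$ into $a^2$ groups of size at most $2n/a^2$. Draw $z_0\in\{\pm1\}^n$ uniformly, and obtain $z_j$ from $z_{j-1}$ by redrawing the signs in group $j\bmod a^2$. For $x\in\{0,1\}^n$ and $y\in\{\pm1\}^n$, put

$$J(x)=\Big\lfloor\frac{|x|}{10\sqrt n}\Big\rfloor,\qquad H(x,y)=|x|+\frac a{\sqrt n}\langle z_{J(x)},y\rangle,$$

where $|x|=\sum_ix_i$. The range is at most $3n$, and the values lie in a fixed set of size $(n+1)^2$.

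Under $g_\beta$, the $x_i$ are independent Bernoulli variables with mean $e^\beta/(1+e^\beta)$. Given $x$, the $y_i$ are independent with means $tz_{J,i}$, where $t=\tanh(\beta a/\sqrt n)\le1/2$. So (A2) holds.

Let $\bar y=E_{g_\beta}y$, and let $J'$ be an independent copy of $J$. We have $\|z_j-z_{j'}\|^2\le8n|j-j'|/a^2$, so Jensen's inequality gives

$$E_{\phi_\beta}w_\beta^2=E\prod_i\Big(1+\frac{(tz_{J,i}-\bar y_i)^2}{1-\bar y_i^2}\Big)\le E\,e^{\frac43t^2\|z_J-z_{J'}\|^2}\le E\,e^{11|J-J'|}.$$

By Hoeffding's lemma, the last expression is bounded by an absolute constant. Hence $H\in\mathcal H_n$.

As $\beta$ runs through $[1/2,1]$, the mean of $|x|$ passes the midpoints of at least $\sqrt n/100$ consecutive levels of $J$. Select every $a^2$-th of these levels, starting with the first. There are at least $\sqrt n/(100a^2)$ selected levels, and their vectors $z_j$ are independent and uniform.

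At the temperature belonging to a selected level $j$, Chebyshev's inequality gives $P(J=j)\ge0.99$. Therefore $\bar y_iz_{j,i}\ge0.98t\ge a/(3\sqrt n)$ for every $i$.

The excess divergence of $\hat q_\beta$ is the sum of the divergences between the rows of $q_\beta$ and those of $\hat q_\beta$. If the mean of $y_i$ under $\hat q_\beta$ does not have the sign $z_{j,i}$, Pinsker's inequality shows that this row contributes at least $a^2/(18n)\ge3K/n$. So at most $n/3$ signs are wrong at each selected level. Apply (11) to the concatenation of the selected vectors, for which $d\ge n^{3/2}/(100a^2)$. $\square$

The functions in part (a) satisfy (A3) with $L=\lceil\sqrt n\,\rceil$ equal steps. The exponent of $L$ in Theorem 6 is therefore also optimal.

Finally, (A2) cannot be dropped from the criterion $g_\beta\le C_0\,\phi(\cdot,q')$ given after Corollary 7. On $\{0,1\}^n$, take $H(x)=-|x|+d\,I\{x=z\}$, where $d$ is fixed and $z$ is a hidden point with $|z|=d$. The criterion holds with $C_0=2^d$, using mean $1/2$ on the support of $z$ and mean $1/(1+e^\beta)$ elsewhere. At $\beta=2\ln n$, the mass of $z$ tends to $1/2$. An evaluation at any other point excludes only that point, so sampling within total variation distance $1/4$ takes $\Omega(n^d)$ evaluations.

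## 5 CONCLUSIONS

When the ideal product surrogates have importance weights with bounded second moment and marginals bounded below, the Boltzmann draws of an annealing run can each be approximated with a nearly linear total number of black-box evaluations. Under the same conditions, computing accurate surrogates at all temperatures can take $n^{3/2}$ evaluations, up to logarithms. On this class, the obstacle to linear complexity is thus the fitting step, and that step can be avoided.

The result concerns growth with the dimension. We have not optimized the polylogarithmic factor, whose exponent exceeds one thousand, so MARS-CN is not a practical method as written. The optimization guarantee is an additive error $\varepsilon n$ for functions with bounded differences. It does not cover exact optimization, where variables freeze. The complexity under (A1) alone remains open.
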